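\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

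\title{Generic Finiteness and CLTs for Stationary Points\\ of Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Lipschitz integrand in $d$ variables that is jointly definable in an o-minimal structure. We prove that, for every distribution with an integrable Lipschitz modulus, the expected subdifferential has a $d$-rectifiable graph whose size is bounded through that integral alone. Consequently, for almost every linear tilt, the population problem has finitely many stationary points and satisfies a linear error bound. Under a second moment, the stationary points of its sample-average approximations obey a central limit theorem, and bounded stochastic subgradient iterates converge. No density, convexity, subdifferential regularity, or second-order condition is assumed.
\end{abstract}

\section{Introduction}

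A nonconvex stochastic program is usually solved by drawing a sample and computing a stationary point. One would like to know how many such points there are, where they lie, and how they fluctuate. We answer these questions for nonsmooth problems with an arbitrary distribution, after a generic linear perturbation of the objective.

Let $\bm\xi,\bm\xi^1,\bm\xi^2,\ldots$ be independent random vectors in $\R^s$ with a common Borel law $P$. Given a compact set $X\subset\R^d$ and a \emph{tilt} $v\in\R^d$, the population problem and its sample-average approximation (SAA) are
\begin{align}
&\text{minimize}_{x\in X}\ Ef(x)-\langle v,x\rangle, &Ef(x)&=\Ex[f(\bm\xi,x)],\label{eq:pop}\\
&\text{minimize}_{x\in X}\ E^\nu f(x)-\langle v,x\rangle, &E^\nu f(x)&=\tfrac1\nu\textstyle\sum_{i=1}^\nu f(\bm\xi^i,x).\label{eq:saa}
\end{align}
Each $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz near $X$, and $f$ and $X$ are definable in an o-minimal structure. This setting includes semialgebraic losses and the losses of standard neural networks.

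Tian and Royset \cite{TR} proved a Lipschitzian strong law of large numbers (SLLN) that applies here. The Lipschitz modulus of $E^\nu f-Ef$ tends to zero if $\Ex L<\infty$, and it is $O_\Prob(\nu^{-1/2})$ under second moments. A stationary point of \eqref{eq:saa} therefore has a small \emph{residual} in the optimality condition of \eqref{eq:pop}. To turn that residual into a distance, or into a limit distribution, one needs to know the geometry of $Ef$. Existing central limit theorems (CLTs) assume this geometry, in the form of a nonsingular Hessian, a regular generalized equation, or an active manifold \cite{Pollard,KR,DDJ}.

For a single semialgebraic function, such assumptions hold at almost every tilt \cite{DIL}. That theory does not reach \eqref{eq:pop}, because expectation destroys definability; see \cite[Section~4.2.1]{TR}. For instance, $f(\xi,x)=|x-\xi|$ already produces functions $Ef$ with dense kinks, or with a singular continuous derivative. Passing to the limit in \eqref{eq:saa} is not straightforward either, since the complexity of $E^\nu f$ grows with $\nu$. For odd $\nu$ and $t_1<\cdots<t_\nu$, the average of the functions $(-1)^{i+1}\sum_{j=1}^d|x_j-t_i|$ has $\nu^d$ Clarke stationary points.

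We show that the part of the generic theory needed for statistics survives nonetheless. For \emph{every} $P$ with $\Ex L<\infty$, the following hold; see Corollary~\ref{cor:saa}.
\begin{enumerate}[label=(\roman*)]
\item For almost every $v$, problem \eqref{eq:pop} has finitely many stationary points, and the distance to them is at most a constant times the residual.
\item For the same $v$, if $\Ex[L^2]<\infty$, all stationary points of \eqref{eq:saa} lie within $o_\Prob(\nu^{-1/2})$ of finitely many asymptotically normal sample means, one for each population stationary point.
\item The number of stationary points of \eqref{eq:saa}, averaged over $v$ in a ball, stays bounded as $\nu\to\infty$.
\end{enumerate}
Generic finiteness also removes the Sard-type hypothesis from the convergence theory of stochastic subgradient methods and yields convergence of the iterates themselves; see Corollary~\ref{cor:sgd}. The tilt cannot be dispensed with, but it may be arbitrarily small. It is present whenever a quadratic regularizer is centered at a point drawn from a density.

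These results come from one geometric theorem. The graph of $x\mapsto\Ex[\overline\partial_xf(\bm\xi,x)]$, with $\overline\partial$ the Clarke subdifferential, is a $d$-rectifiable subset of $\R^{2d}$. Moreover, a single probability measure gives mass at least $c\eps^d$ to every ball of radius $\eps\le1$ centered on that graph. The first property provides tangent planes in a measure-theoretic sense. The second forces \emph{all} nearby points of the graph to follow those planes. Both are proved by computations that involve only a bounded number of samples at a time, where o-minimality gives uniform bounds.

Section~\ref{sec:prel} collects background. Section~\ref{sec:main} states and proves the main theorems for a class of set-valued fields. Section~\ref{sec:verify} shows that subdifferentials belong to this class and that its defining conditions are needed. Section~\ref{sec:appl} gives applications and compares them with earlier work, and Section~\ref{sec:concl} concludes.

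\paragraph{Notation.}
We write $\ball$ for the closed Euclidean unit ball and $B(z,\eps)$ for a closed ball in a metric space. The convex hull, closure, boundary, and cardinality of $A$ are $\con A$, $\cl A$, $\bd A$, and $|A|$. The least number of $\eps$-balls covering $K$ is $N(K,\eps)$. The orthogonal projection onto a subspace $T$ is $p_T$, and $T_xS$ is the tangent space of a manifold $S$. The limiting subdifferential and normal cone are $\partial$ and $\Nc_X$. For a function $h$ of $\xi$, its mean and sample mean are $\Ex h$ and $\Ex^\nu h$. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{sec:prel}

\subsection{Definable sets}

Fix an o-minimal expansion of the real field; ``definable'' allows parameters. Definable sets are Borel, and definable set-valued mappings have definable selections. We also use the following facts \cite{vdD,vdDM}.
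\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} A definable set is a finite disjoint union of $C^2$ cells. A $j$-dimensional cell is a submanifold definably diffeomorphic to $(0,1)^j$. For a definable family of sets, the cells can be taken from a definable family and their number is bounded.
\item\label{D2} Within a cell $S$, the relative boundary of a definable subset and the discontinuity set of a definable function have dimension less than $\dim S$. A definable set of dimension at most $j$ is a $j$-dimensional $C^1$ manifold near each of its points outside a definable subset of dimension less than $j$.
\item\label{D3} A definable family of sets is a VC-class \cite{Las}, so it obeys the uniform SLLN. A definable family of functions with a square-integrable envelope is Donsker \cite[Theorems~2.5.2 and~2.6.7]{vdVW}. The required measurability holds because these families have Borel parametrizations.
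\item\label{D4} If a Lipschitz map $a:\R^k\to\R^k$ ranges over a definable family, then $\int_O|\det\nabla a|\le C\,\Hm^k(a(O))$ for all open $O$. Indeed, by the area formula almost every fiber is countable, and then \ref{D1} bounds its size.
\end{enumerate}

\subsection{Rectifiability, densities, and currents}

Let $\Hm^k$ be the $k$-dimensional Hausdorff measure. A subset of $\R^n$ is \emph{$k$-rectifiable} if, up to an $\Hm^k$-null set, it is covered by countably many $k$-dimensional $C^1$ submanifolds. This property passes to subsets, countable unions, and locally Lipschitz images \cite[3.2.29]{Fed}. The product of a $k$-rectifiable set with $\R^l$ is $(k+l)$-rectifiable.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Let $\mu$ be a finite Borel measure on a separable metric space. Then $\mu(B(z,r))=O(r^k)$ as $r\downarrow0$ for $\Hm^k$-almost every $z$. If $V$ is Borel, then $\mu(B(z,r)\setminus V)=o(r^k)$ for $\Hm^k$-almost every $z\in V$ \cite[2.10.19]{Fed}.
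\item\label{G2} If $A\subset\R^d\times\R^d$ is compact, then $\int|\{x\mid(x,v)\in A\}|\,\dd v\le\Hm^d(A)$ \cite[2.10.11]{Fed}.
\item\label{G3} (Federer--Fleming) The integer-multiplicity rectifiable $k$-currents in $\R^n$ with zero boundary and given local mass bounds form a weakly compact set \cite[Theorem~27.3]{Simon}. The mass of each such current is carried by a $\sigma$-compact $k$-rectifiable subset of its support.
\end{enumerate}
The graph of a Lipschitz map on $\R^k$ defines a current as in \ref{G3}. Its local mass is bounded by the integrals of the absolute values of the $k\times k$ minors of the graph map.

\section{The Graph of an Expected Field}\label{sec:main}

We use only one special property of subdifferentials, namely that their jumps are orthogonal to the sets on which they occur.

\begin{assumption}[definable field with normal jumps]\label{as:D}
The sets $\Xi\subset\R^s$ and $X\subset\R^d$ and the mapping $D:\Xi\times X\rightrightarrows\R^d$ are definable, and $X$ is nonempty and compact. For every $\xi\in\Xi$:
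\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $D(\xi,\cdot)$ has nonempty values and a compact graph;
\item $X$ has a finite partition into definable $C^1$ manifolds such that $D(\xi,x)-D(\xi,x)$ is orthogonal to $T_xS$ whenever $x$ lies in the piece $S$.
\end{enumerate}
\end{assumption}

In this section, $L(\xi)$ is the largest norm of an element of $D(\xi,X)$, and $P$ is a Borel law on $\Xi$ with $\Ex L<\infty$. Define the Aumann expectation and its sample version by
\[
\Gamma(x)=\Ex[\con D(\bm\xi,x)],\qquad \Gamma^\nu(x)=\tfrac1\nu\textstyle\sum_{i=1}^\nu\con D(\bm\xi^i,x).
\]
The support function of $\Gamma(x)$ is the expected support function of $D(\bm\xi,x)$. By Fatou's lemma it is upper semicontinuous in $x$, so $\gph\Gamma$ is compact. We study the solution sets
\[
\Sigma(v)=\{x\in X\mid v\in\Gamma(x)+\Nc_X(x)\}.
\]

\subsection{Main results}

\begin{theorem}[size and rectifiability]\label{thm:graph}
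Under Assumption~\ref{as:D}, there are constants $c,C>0$, depending only on $D$, such that the following hold for every $P$ with $\Ex L<\infty$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item There is a Borel probability measure $\mu$ on $\R^{2d}$ with
\begin{equation}\label{eq:lower}
\mu(B(z,\eps))\ge c\,(1+\Ex L)^{-d}\eps^d\qquad\forall z\in\gph\Gamma,\ \eps\in(0,1].
\end{equation}
In particular, $N(\gph\Gamma,\eps)\le C(1+\Ex L)^d\eps^{-d}$ for these $\eps$, and $\Hm^d(\gph\Gamma)\le C(1+\Ex L)^d$.
\item The set $\gph\Gamma$ is $d$-rectifiable.
\end{enumerate}
\end{theorem}

Together, the two parts make the solution mapping differentiable at almost every tilt.

\begin{theorem}[generic tilts]\label{thm:generic}
Suppose that Assumption~\ref{as:D} holds and $\Ex L<\infty$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $R>0$, one has $\int_{R\ball}|\Sigma(v)|\,\dd v\le C(1+R+\Ex L)^d$, where $C$ depends only on $D$.
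\item For almost every $v$, the set $\Sigma(v)$ is finite and each $\bar x\in\Sigma(v)$ has a matrix $M\in\R^{d\times d}$ such that
\begin{equation}\label{eq:diff}
x-\bar x=M(w-v)+o(\|w-v\|)\quad\text{as }(x,w)\to(\bar x,v)\text{ with }x\in\Sigma(w).
\end{equation}
\end{enumerate}
\end{theorem}

We call $v$ \emph{regular} if it has the properties in (b). The expansion \eqref{eq:diff} covers all nearby solutions, which need not be unique.

\begin{theorem}[CLT]\label{thm:clt}
Suppose that Assumption~\ref{as:D} holds and $\Ex[L^2]<\infty$. Let $v$ be regular, with $\Sigma(v)=\{\bar x_1,\ldots,\bar x_n\}$ and matrices $M_1,\ldots,M_n$. Then, for $P$-almost every $\xi$, the set $M_jD(\xi,\bar x_j)$ is a single point $\psi_j(\xi)$. For any tolerances $0\le\eps^\nu=o(\nu^{-1/2})$, the sets
\[
\Sigma^\nu=\{x\in X\mid\dist(v,\Gamma^\nu(x)+\Nc_X(x))\le\eps^\nu\}
\]
satisfy
\begin{equation}\label{eq:expansion}
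\sup_{x\in\Sigma^\nu}\ \min_{j}\ \bigl\|x-\bar x_j+(\Ex^\nu-\Ex)\psi_j\bigr\|=o_\Prob(\nu^{-1/2}),
\end{equation}
where an empty supremum is zero. In particular, if $\bm x^\nu\in\Sigma^\nu$ converges in probability to $\bar x_j$, then $\sqrt\nu(\bm x^\nu-\bar x_j)$ converges in distribution to a centered normal vector with covariance $\Cov\psi_j(\bm\xi)$.
\end{theorem}

\begin{example}[quantiles]\label{ex:quantile}
Let $\Xi=[0,1]$, $X=[-1,2]$, and $D(\xi,x)=\partial|\cdot-\,\xi|(x)$. For $|v|<1$, the set $\Sigma(v)$ consists of the quantiles of $P$ at level $(1+v)/2$. Theorem~\ref{thm:generic}(b) is then Lebesgue's theorem that a monotone function is differentiable almost everywhere, and \eqref{eq:expansion} is the Bahadur expansion of a sample quantile. At a level where the distribution function is flat, $\Sigma(v)$ is an interval, so exceptional tilts do occur. For the Cantor distribution, $M=0$ at almost every tilt, although $Ef$ is continuously differentiable. Thus neither a nonsingular Hessian nor a sharp kink need be present generically, and the normal limit may be degenerate.
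\end{example}

We describe the ideas behind Theorem~\ref{thm:graph}. Regard the level sets of the sampled fields as random walls, and measure the distance between two points by the probability that a wall separates them. A random wall passes within distance $\eps$ of a given point with probability of order $\eps$. Moving onto that wall and repeating $d$ times produces a random vertex, whose law gives the measure in \eqref{eq:lower}. This counting goes back to Chazelle and Welzl \cite{CW} for hyperplanes. Our coordinatewise version follows the compression schemes of Johnson and Laskowski \cite{JL}, and it refines the packing bound of Haussler \cite{Hau} by treating all radii with one measure. For (b), we show that the vertices, counted with signs, are limits of Jacobians of smoothed expectations. They are therefore carried by rectifiable currents. The use of \ref{G3} on graphs with bounded minors follows Fu \cite{Fu}.

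\subsection{Proofs}

For Theorem~\ref{thm:graph}, replace $D$ by $D/(1+L)$ and $P$ by $(1+L)P/(1+\Ex L)$. This preserves Assumption~\ref{as:D} and divides $\Gamma$ by $1+\Ex L$. We may therefore assume that $D\subset\ball$. Let $g$ be a definable selection of $D$, and let $\Pi(\xi,x)$ be the orthogonal projection onto the span of $D(\xi,x)-D(\xi,x)$. Then $\Pi$ is definable and
\begin{equation}\label{eq:box}
\con D(\xi,x)\subset g(\xi,x)+2\Pi(\xi,x)\ball.
\end{equation}
Outside a subset of smaller dimension, a cell $S\subset X$ lies locally in one piece of the partition in Assumption~\ref{as:D}. Hence
\begin{equation}\label{eq:drop}
S^\xi=\{x\in S\mid\Pi(\xi,x)T_xS\ne\{0\}\}\quad\text{satisfies}\quad\dim S^\xi<\dim S.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:graph}(a)}

We start with single-valued families.

\begin{lemma}\label{lem:major}
Let $S\neq\emptyset$ be definable with $\dim S\le k$, and let $h:Z\times S\to\R^m$ be definable and bounded. For every Borel law $\pi$ on $Z$, there is a Borel probability measure $\lambda$ on $L^1(\pi;\R^m)$ with
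\[
\lambda\bigl(B(h(\cdot,x),\eps)\bigr)\ge c\,\eps^k\qquad\forall x\in S,\ \eps\in(0,1],
\]
where $c$ is independent of $\pi$. If $(S,h)$ ranges over a uniformly bounded definable family, then $c$ is uniform and $\lambda$ depends measurably on the parameter.
\end{lemma}

\begin{proof}
If $k=0$, take the uniform measure on the finitely many functions. Otherwise $S$ is a definable image of $\R^k$, so let $S=\R^k$. Scale $h$ to take values in $[0,1]^m$. Since $h_i=\int_0^1\one_{\{h_i>t\}}\,\dd t$, adding a uniform index $i$ and a uniform level $t$ to the variable $\zeta\in Z$ reduces the claim to $h(\zeta,x)=\one_{A_\zeta}(x)$, for a definable family $A_\zeta\subset\R^k$. We prove this case by induction on $k\ge0$, starting from a Dirac measure.

Write $x=(x',t)\in\R^{k-1}\times\R$. By \ref{D1}, there are definable functions $b_1(\zeta,x'),\ldots,b_n(\zeta,x')$ whose values include all boundary points of $\{r\mid(x',r)\in A_\zeta\}$. Given $\zeta_1\in Z$, form $2n+1$ families $A'_\zeta\subset\R^{k-1}$ by testing whether $(x',r)\in A_\zeta$
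\[
\text{at }r=b_j(\zeta_1,x'),\qquad\text{for all }r\text{ slightly below }b_j(\zeta_1,x'),\qquad\text{or for all large }r.
\]
These families are definable uniformly in $\zeta_1$. Draw $\zeta_1$ from $\pi$, choose one of the families uniformly, and take the measure that the induction hypothesis assigns to it. Let $\lambda$ be the resulting mixture.

Fix $x=(x',t)$ and $\eps$. Put
\[
\beta(\zeta)=\inf\{r\ge t\mid\one_{A_\zeta}(x',r)\ne\one_{A_\zeta}(x)\},\qquad q=\inf\{r\in\R\mid\pi(\beta\le r)\ge\eps\}.
\]
Then $\pi(\beta<q)\le\eps$, and a finite $\beta(\zeta)$ equals some $b_j(\zeta,x')$. We look for a family with
\begin{equation}\label{eq:close}
\pi\{\zeta\mid\one_{A'_\zeta}(x')\ne\one_{A_\zeta}(x)\}\le\eps.
\end{equation}
If $q=\infty$, testing at large $r$ works. If $q<\infty$, then $\beta(\zeta_1)\le q$ with probability at least $\eps$. For such $\zeta_1$, test at $\beta(\zeta_1)$ if it equals $t$, and slightly below it otherwise. The outcome agrees with $\one_{A_\zeta}(x)$ whenever $\beta(\zeta)\ge q$, so \eqref{eq:close} holds.

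Thus \eqref{eq:close} has probability at least $\eps/(2n+1)$, and $\lambda(B(h(\cdot,x),2\eps))\ge c\,\eps\cdot\eps^{k-1}$. Halving $\eps$ gives the bound. The construction is definable in any additional parameters, which gives the last assertion.
\end{proof}

Put $e(x)=(x,g(\cdot,x),\Pi(\cdot,x))$, an element of $L^1(P;\R^d\times\R^d\times\R^{d\times d})$. For any element $h=(h_1,h_2,h_3)$ of this space, let $K(h)=2\Ex[h_3\ball]$. This is a symmetric compact convex set, and it is Lipschitz in $h$ for the Hausdorff distance. Write $K_x=K(e(x))$. By \eqref{eq:box}, $\Gamma(x)\subset\Ex[g(\bm\xi,x)]+K_x$. Points with a large $K_x$ need more mass than Lemma~\ref{lem:major} provides, and \eqref{eq:drop} supplies it.

We claim that every $j$-dimensional cell $S\subset X$ has a probability measure $\lambda_S$ with
\begin{equation}\label{eq:cell}
\lambda_S(B(e(x),\eps))\ge c\,\eps^jN(p_{T_xS}K_x,\eps)\qquad\forall x\in S,\ \eps\in(0,1],
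\end{equation}
uniformly and measurably over definable families of cells. For $j=0$, take a Dirac measure. For $j>0$, let $\lambda_S$ be the equal mixture of two measures. The first comes from Lemma~\ref{lem:major} applied to $e$ on $S$. For the second, draw $\xi$ from $P$, choose uniformly a cell $S'$ of $S^\xi$, and take $\lambda_{S'}$, which exists by induction and \eqref{eq:drop}. If $S^\xi$ is empty, take any fixed probability measure.

Fix $x\in S$, and let $T=T_xS$ and $\alpha=P\{\xi\mid x\in S^\xi\}$. Since $p_T\Pi(\xi,x)=0$ when $x\notin S^\xi$, we have $p_TK_x\subset2\alpha\ball$. If $\alpha\le\eps$, the covering number in \eqref{eq:cell} is bounded, and the first measure suffices. Suppose $\alpha>\eps$. With probability at least $c\alpha$, the chosen cell $S'$ contains $x$. In that event $T'=T_xS'$ is a subspace of $T$ of some dimension $j'<j$, and
\[
N(p_TK_x,\eps)\le C(\alpha/\eps)^{j-j'}N(p_{T'}K_x,\eps).
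\]
Using the induction hypothesis and $\alpha\le1$, we obtain
\[
\lambda_{S'}(B(e(x),\eps))\ge c\,\eps^j\alpha^{j'-j}N(p_TK_x,\eps)\ge c\,\eps^j\alpha^{-1}N(p_TK_x,\eps).
\]
Multiplying by the probability $c\alpha$ proves \eqref{eq:cell}.

Let $\lambda$ be the average of $\lambda_S$ over a cell decomposition of $X$. Since $K_x\subset2\ball$, we have $N(K_x,\eps)\le C\eps^{j-d}N(p_{T_xS}K_x,\eps)$. Therefore
\begin{equation}\label{eq:weighted}
\lambda(B(e(x),\eps))\ge c\,\eps^dN(K_x,\eps)\qquad\forall x\in X.
\end{equation}
Draw $h$ from $\lambda$, and then draw $u$ uniformly from $2K(h)$, with volume taken in its linear span. Let $\mu$ be the law of $(\Ex h_1,\Ex h_2+u)$.

For a symmetric compact convex $K$, some $\eps$-ball meets $K$ in a set $I$ holding a fraction at least $1/N(K,\eps)$ of its volume. For $y\in I$, one has $(I-y)/2\subset K\cap\eps\ball$. Hence the uniform law on $2K$ gives mass at least $4^{-d}/N(K,\eps)$ to every $\eps$-ball centered in $K$.

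Now let $(x,v)\in\gph\Gamma$ and $h\in B(e(x),\eps)$. Then $v$ is within $C\eps$ of $\Ex h_2+K(h)$, and $N(K(h),\eps)\le CN(K_x,\eps)$. Combining this with \eqref{eq:weighted} gives $\mu(B((x,v),C\eps))\ge c\,\eps^d$, which is \eqref{eq:lower} after rescaling $\eps$. Applying \eqref{eq:lower} to disjoint balls around a maximal $\eps$-separated subset of $\gph\Gamma$ bounds the covering numbers, and hence the Hausdorff measure. \qed

\subsubsection{Proof of Theorem~\ref{thm:graph}(b)}

The main work lies in the following single-valued statement.

\begin{proposition}\label{prop:rect}
Let $Q=(0,1)^k$ with $k\ge1$, let $h:\Xi\times Q\to\R^m$ be definable and bounded, and put $G(x)=\Ex[h(\bm\xi,x)]$. Let $Q^\circ$ be the Borel set of $x\in Q$ at which $h(\xi,\cdot)$ is continuous for $P$-almost every $\xi$. Then the graph of $G$ over $Q^\circ$ is $k$-rectifiable.
\end{proposition}

We first deduce Theorem~\ref{thm:graph}(b). For a cell $S\subset X$, let $Z^\xi$ be the union of $S^\xi$ and the discontinuity set of $g(\xi,\cdot)|_S$. Then $\dim Z^\xi<\dim S$. Let $S^\circ$ be the set of $x\in S$ with $P\{\xi\mid x\in Z^\xi\}=0$. The sets $\{\xi\mid x\in Z^\xi\}$ obey the uniform SLLN by \ref{D3}, so some sequence $\xi^1,\xi^2,\ldots$ meets all those of positive probability. Hence $S\setminus S^\circ\subset\bigcup_iZ^{\xi^i}$. By induction on the dimension, $X$ is covered by countably many sets of the form $S^\circ$.

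For $x\in S^\circ$, \eqref{eq:box} gives
\[
\Gamma(x)\subset\Ex[g(\bm\xi,x)]+(T_xS)^\perp.
\]
Let $k=\dim S$. The graph of $\Ex[g(\bm\xi,\cdot)]$ over $S^\circ$ is $k$-rectifiable, by Proposition~\ref{prop:rect} applied in a parametrization of $S$, or trivially if $k=0$. Using local $C^1$ frames of $(T_xS)^\perp$, we see that the part of $\gph\Gamma$ over $S^\circ$ is covered by countably many Lipschitz images of subsets of the product of that graph with $\R^{d-k}$. It is therefore $d$-rectifiable. \qed

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
After scaling $h$ and adding components, we may assume that it takes values in $[0,1]^m$ and that the coordinates of $x$ are among its components.

\emph{Step 1: the wall metric.} Let $\zeta=(\xi,i,t)$ have law $\pi$, the product of $P$ and the uniform laws on $\{1,\ldots,m\}$ and $(0,1)$. Put
\[
A_\zeta=\cl\{x\in Q\mid h_i(\xi,x)>t\},\qquad e(x)=\bigl(\zeta\mapsto(\one_{A_\zeta}(x),\one_{\bd A_\zeta}(x))\bigr)\in L^1(\pi;\R^2),
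\]
with the $\ell^1$ norm on $\R^2$. Let $\rho(x,y)=\|e(x)-e(y)\|_{L^1}$ and $J(x)=\pi\{\zeta\mid x\in\bd A_\zeta\}$. The coordinate components give the first relation below. The second holds because both indicators are locally constant off $\bd A_\zeta$:
\begin{equation}\label{eq:rho}
\|x-y\|\le m\,\rho(x,y),\qquad\limsup_{y'\to y}\rho(y',y)\le2J(y).
\end{equation}
If $x\in Q^\circ$, then $J(x)=0$, and $x\in A_\zeta$ is equivalent to $h_i(\xi,x)>t$ for almost every $\zeta$. Thus $\|G(x)-G(y)\|\le m\,\rho(x,y)$ on $Q^\circ$. In particular, if $E\subset Q^\circ$ and $\Hm^k(e(E))=0$, then the graph of $G$ over $E$ is $\Hm^k$-null.

\emph{Step 2: flags and vertices.} Let $S\subset Q$ be a cell of dimension $j\ge1$. Let $W(S,\zeta)$ be the relative boundary in $S$ of the relative interior of $A_\zeta\cap S$. By \ref{D2}, outside a set of dimension at most $j-2$, each point of $W(S,\zeta)$ has a neighborhood in which the relative boundary of $A_\zeta\cap S$ is a $C^1$ hypersurface of $S$. At least one side of this hypersurface lies in $A_\zeta$. Both sides cannot, because $A_\zeta$ is closed and the point is not relatively interior. So $W(S,\zeta)$ splits, uniformly definably, into a \emph{remainder} of dimension at most $j-2$ and boundedly many $(j-1)$-dimensional cells, called \emph{faces}. Near each point of a face, $A_\zeta\cap S$ is exactly one closed side of that face in $S$.

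A \emph{flag} for $(\zeta_1,\ldots,\zeta_i)$ is a chain $Q=S_0\supset S_1\supset\cdots\supset S_i$ in which each $S_l$ is a face of $W(S_{l-1},\zeta_l)$. When $i=k$, the last cell is a point, called a \emph{vertex}. Let $\zeta_1,\ldots,\zeta_k$ be independent with law $\pi$, and let $\eta(E)$ be the expected number of flags with vertex in $E$. This is a finite Borel measure on $Q$. Our aim in Steps~3 and~4 is to prove that
\begin{equation}\label{eq:ac}
\eta(E)=0\quad\Longrightarrow\quad\Hm^k(e(E))=0\qquad\text{for Borel }E\subset Q^\circ.
\end{equation}

\emph{Step 3: good points and crossings.} Choose definably a base point $b(S)$ in each cell that occurs in a flag. Define a finite measure $\lambda$ on $L^1(\pi;\R^2)$ as the sum of the following:
\begin{itemize}
\item the measure of Lemma~\ref{lem:major} for $e$ on $Q$;
\item the expected sum of Dirac masses at $e(b(S_i))$, over all flags with $i<k$;
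\item the expected sum, over all flags with $i\le k-2$, of the measures of Lemma~\ref{lem:major} for $e$ on the remainder of $W(S_i,\zeta_{i+1})$, when that remainder is nonempty.
\end{itemize}
Let $V$ be the closed subspace of functions whose second component vanishes. It contains $e(Q^\circ)$. Call $x\in Q^\circ$ \emph{good} if
\[
\lambda(B(e(x),r))=O(r^k)\quad\text{and}\quad\lambda(B(e(x),r)\setminus V)=o(r^k).
\]
By \ref{G1}, the other points of $Q^\circ$ have an $\Hm^k$-null image under $e$.

Fix a good $x$. If $J(y)>0$, the ball $B(e(y),J(y)/2)$ misses $V$ and has $\lambda$-mass at least $cJ(y)^k$. It lies in $B(e(x),2\rho(x,y))$, because $J(y)\le\rho(x,y)$. Therefore
\begin{equation}\label{eq:jump}
J(y)=o(\rho(x,y))\qquad\text{as }\rho(x,y)\to0.
\end{equation}

We next show that, for all small $\eps$, uniformly over cells $S\subset Q$ and points $z,b\in S$ with $\rho(x,z)\le2k\eps$ and $\rho(z,b)\ge\eps$,
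\begin{equation}\label{eq:cross}
\pi\{\zeta\mid W(S,\zeta)\text{ contains a point }y\text{ with }\rho(z,y)\le2\eps\}\ge\eps/2.
\end{equation}
Take a path $\gamma$ in $S$ from $z$ to $b$. Put $\tau=\inf\{t\mid\rho(z,\gamma(t))\ge\eps\}$ and $y_0=\gamma(\tau)$. By \eqref{eq:rho}, $\|y_0-x\|\le C\eps$, and since $J(x)=0$, it follows that $\rho(x,y_0)\to0$ as $\eps\to0$. Also by \eqref{eq:rho}, $\rho(z,y_0)\le\eps+2J(y_0)$. With \eqref{eq:jump}, this gives $J(y_0)=o(\eps)$. Applying \eqref{eq:rho} once more at $y_0$, we find $\tau'\ge\tau$ such that $y_1=\gamma(\tau')$ satisfies $\rho(z,y_1)\ge\eps$, while $\rho(z,\gamma(t))\le2\eps$ for all $t\le\tau'$.

By \eqref{eq:jump}, $J(z)+J(y_1)=o(\eps)$. Hence, with probability at least $\eps/2$, one of $z,y_1$ is interior to $A_\zeta$ and the other lies outside $A_\zeta$. The path between them then meets $W(S,\zeta)$. This proves \eqref{eq:cross}.

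\emph{Step 4: counting vertices.} Let $n_i$ be the expected number of flags whose last cell $S_i$ contains a point within $\rho$-distance $2i\eps$ of $x$. Thus $n_0=1$. For $i<k$, let $n_i'$ be the expected number of these flags with $\rho(x,b(S_i))\le(2i+1)\eps$. Let $n_i''$ be the expected number of them for which the remainder of $W(S_i,\zeta_{i+1})$ contains a point within $\rho$-distance $(2i+2)\eps$ of $x$. The estimate \eqref{eq:cross} applies to every flag counted by $n_i$ but not by $n_i'$, so
\[
n_{i+1}+n_i''\ge\tfrac{\eps}{2}(n_i-n_i').
\]
By the definition of $\lambda$, both $n_i'$ and $n_i''\eps^{k-i-2}$ are at most $C\lambda(B(e(x),C\eps))=O(\eps^k)$. Here $n_{k-1}''=0$, since the remainder is then empty. Thus $n_i'=o(\eps^i)$ and $n_i''=o(\eps^{i+1})$. Induction gives $n_k\ge c\,\eps^k$ for small $\eps$, that is,
\[
\eta\{y\mid\rho(x,y)\le2k\eps\}\ge c\,\eps^k.
\]
The map $e$ is Borel and injective, so $e(E)$ is Borel for Borel $E$. If $\eta(E)=0$, then \ref{G1}, applied to the image of $\eta$ under $e$, contradicts the last inequality at $\Hm^k$-almost every point of $e(E)$. This proves \eqref{eq:ac}.

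\emph{Step 5: vertices as limits of Jacobians.} For $t>0$ and $x\in\R^k$, put
\[
a_t(\zeta,x)=\max\{0,\,1-\dist(x,A_\zeta)/t\}.
\]
These Lipschitz functions form a definable family, and they converge pointwise to $\one_{A_\zeta}$ as $t\downarrow0$. For $\vec\zeta=(\zeta_1,\ldots,\zeta_k)$ and $\vec t=(t_1,\ldots,t_k)$, consider the signed measure
\[
\sigma_{\vec\zeta,\vec t}=\dd a_{t_1}(\zeta_1,\cdot)\wedge\cdots\wedge\dd a_{t_k}(\zeta_k,\cdot)
\]
on $\R^k$. Its total variation is bounded by a constant, by \ref{D4}.

Let $y$ be the vertex of a flag for $\vec\zeta$, and let $\varphi$ be smooth with sufficiently small support around $y$. Let $\omega$ be a wedge product of $k-i$ differentials of Lipschitz functions. Stokes' theorem holds for such forms, by mollification and the weak continuity of minors. As $t\downarrow0$, it gives
\[
\int_{S_{i-1}}\!\varphi\,\dd a_t(\zeta_i,\cdot)\wedge\omega
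=-\int_{S_{i-1}}\!a_t(\zeta_i,\cdot)\,\dd\varphi\wedge\omega
\ \longrightarrow\ -\int_{S_{i-1}\cap A_{\zeta_i}}\!\dd\varphi\wedge\omega
=\pm\int_{S_i}\varphi\,\omega.
\]
Letting $t_1\downarrow0$, then $t_2\downarrow0$, and so on, we conclude that $\sigma_{\vec\zeta,\vec t}(\varphi)\to\pm\varphi(y)$.

To have limits in all cases, fix a free ultrafilter on $\{1,\frac12,\frac13,\ldots\}$. Let $\operatorname{Lim}$ denote the iterated limit along it, in the same order. Taking $\operatorname{Lim}$ in the weak$^*$ topology of the dual of $L^1(\pi^k;C_0(\R^k))$ yields a bounded measurable family of signed measures $\sigma_{\vec\zeta}$. By dominated convergence, $\sigma_{\vec\zeta}(\varphi)$ equals the ordinary iterated limit for almost every $\vec\zeta$ at which the latter exists. Using a countable set of test functions that is dense over each rational ball, we obtain, for $\pi^k$-almost every $\vec\zeta$,
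\begin{equation}\label{eq:atom}
\sigma_{\vec\zeta}(\{y\})=\pm1\qquad\text{at every vertex }y\text{ for }\vec\zeta.
\end{equation}

\emph{Step 6: rectifiable currents.} Let $\theta=(\theta_1,\ldots,\theta_k)$ range over the countably many tuples of indicators of rational boxes in the variable $\zeta$. Define Lipschitz maps $G_{\vec t}:\R^k\to\R^m$ and $\Phi_{\vec t}:\R^k\to\R^k$ by
\[
G_{\vec t,l}(x)=m\int\one_{\{i=l\}}\,a_{t_1}(\zeta,x)\,\dd\pi(\zeta),\qquad
\Phi_{\vec t,l}(x)=\int\theta_l(\zeta)\,a_{t_l}(\zeta,x)\,\dd\pi(\zeta).
\]
Let $T_{\vec t}^\theta$ be the current defined by the graph of $(G_{\vec t},\Phi_{\vec t})$. By multilinearity, each minor of the graph map is an average, with bounded weights, of Jacobians of $k$ functions chosen among the coordinates and the functions $a_t(\zeta,\cdot)$. Hence \ref{D4} bounds the local masses independently of $\vec t$. By \ref{G3}, the current $T^\theta=\operatorname{Lim}T^\theta_{\vec t}$ is carried by a $\sigma$-compact $k$-rectifiable subset $R^\theta$ of its support.

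If $x\in Q^\circ$, then $J(x)=0$, so $G_{\vec t}(x')\to G(x)$ as $(x',\vec t)\to(x,0)$. Every point of $R^\theta$ above $x$ therefore has middle component $G(x)$. Let $E$ be the Borel set of points of $Q^\circ$ that lie below no $R^\theta$. The graph of $G$ over $Q^\circ\setminus E$ is covered by projections of the sets $R^\theta$, so it is $k$-rectifiable.

It remains to treat $E$. Denote the last $k$ coordinates by $u_1,\ldots,u_k$. For smooth compactly supported $\varphi$, multilinearity and passage to the limit give
\[
T^\theta\bigl(\varphi(x)\,\dd u_1\wedge\cdots\wedge\dd u_k\bigr)=\int\theta_1(\zeta_1)\cdots\theta_k(\zeta_k)\,\sigma_{\vec\zeta}(\varphi)\,\dd\pi^k(\vec\zeta).
\]
Both sides are signed Radon measures applied to $\varphi$. The left one vanishes on Borel subsets of $E$, because no point of $R^\theta$ lies above $E$. Since $\theta$ is arbitrary, $\sigma_{\vec\zeta}(E\cap O)=0$ for almost every $\vec\zeta$ and every rational box $O$. So almost every $\sigma_{\vec\zeta}$ has zero restriction to $E$. Now \eqref{eq:atom} gives $\eta(E)=0$. By \eqref{eq:ac} and Step~1, the graph of $G$ over $E$ is $\Hm^k$-null.
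\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:generic}}

The mapping $\Nc_X$ is definable and has a closed graph. Its values are orthogonal to the strata of a definable Whitney stratification of $X$; see \cite[Proposition~4]{BDLS}. Hence the field
\[
\widetilde D((\xi,r),x)=D(\xi,x)+(\Nc_X(x)\cap r\ball),\qquad r\ge0,
\]
satisfies Assumption~\ref{as:D}. Fix $R>0$, and let $A$ be the graph of its expectation under $P\otimes\delta_r$ with $r=R+\Ex L$. The set $A$ contains every pair $(x,w)$ with $x\in\Sigma(w)$ and $\|w\|\le R$. Part (a) follows from Theorem~\ref{thm:graph}(a) and \ref{G2}. In particular, $\Sigma(v)$ is finite for almost every $v$.

By Theorem~\ref{thm:graph}(b), countably many $d$-dimensional $C^1$ manifolds $Y_i$ cover $\Hm^d$-almost all of $A$. Let $\mu$ be the measure of Theorem~\ref{thm:graph}(a) for $A$. By \ref{G1}, $\Hm^d$-almost every $z\in A$ lies in some $Y_i$ with $\mu(B(z,\eps)\setminus Y_i)=o(\eps^d)$.

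Fix such a $z$, and let $z'\in A$ be close to $z$, with $\delta=\dist(z',Y_i)>0$. The ball $B(z',\delta/2)$ misses $Y_i$ and lies in $B(z,2\|z'-z\|)$. By \eqref{eq:lower}, its mass is at least a constant times $\delta^d$. Therefore
\begin{equation}\label{eq:tangent}
\dist(z',Y_i)=o(\|z'-z\|)\qquad\text{as }z'\to z\text{ in }A.
\end{equation}

The exceptional points of $A$ project to a null set of tilts. By Sard's theorem, so do the critical points of the projection $(x,w)\mapsto w$ on each $Y_i$. Take any other $v$ with $\|v\|<R$, and let $\bar x\in\Sigma(v)$. Near $z=(\bar x,v)$, the manifold $Y_i$ is the graph $x=\phi(w)$ of a $C^1$ map. For $x\in\Sigma(w)$ and $(x,w)\to z$, \eqref{eq:tangent} gives
\[
x-\bar x=\nabla\phi(v)(w-v)+o(\|x-\bar x\|+\|w-v\|).
\]
This implies $\|x-\bar x\|=O(\|w-v\|)$, and then \eqref{eq:diff} with $M=\nabla\phi(v)$. Let $R$ run through the positive integers. \qed

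\subsubsection{Proof of Theorem~\ref{thm:clt}}

Choose $y\in\Gamma(\bar x_j)$ with $v-y\in\Nc_X(\bar x_j)$. For $y'\in\Gamma(\bar x_j)$ and $t\in[0,1]$, convexity gives $\bar x_j\in\Sigma(v+t(y'-y))$. By \eqref{eq:diff}, $M_j(y'-y)=0$, so $M_j\Gamma(\bar x_j)$ is a single point. Its width in each coordinate is the expected width of $M_jD(\bm\xi,\bar x_j)$. Hence the latter set is almost surely a single point.

For $\|u\|=1$, let $s_{x,u}(\xi)$ be a definable choice of a maximizer of $\langle u,\cdot\rangle$ over $D(\xi,x)$. Comparing support functions gives
\begin{equation}\label{eq:hull}
\Gamma^\nu(x)=\cl\con\{\Ex^\nu s_{x,u}\mid\|u\|=1\},\qquad\Ex s_{x,u}\in\Gamma(x).
\end{equation}
By \ref{D3}, the components of $s_{x,u}$ and of $M_js_{x,u}$ form Donsker classes. In particular,
\begin{equation}\label{eq:rate}
\sup\nolimits_{x,u}\|(\Ex^\nu-\Ex)s_{x,u}\|=O_\Prob(\nu^{-1/2}).
\end{equation}
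Since $D(\xi,\cdot)$ has a compact graph, $\sup_u\|M_js_{x,u}(\xi)-\psi_j(\xi)\|\to0$ as $x\to\bar x_j$, for almost every $\xi$. By dominated convergence, the same holds in $L^2(P)$. Asymptotic equicontinuity then gives
\begin{equation}\label{eq:equi}
\sup\bigl\{\|(\Ex^\nu-\Ex)(M_js_{x,u}-\psi_j)\|\bigm|\|x-\bar x_j\|\le\nu^{-1/4},\ \|u\|=1\bigr\}=o_\Prob(\nu^{-1/2}).
\end{equation}

Let $x\in\Sigma^\nu$. Then $v+r\in y+\Nc_X(x)$ for some $y\in\Gamma^\nu(x)$ and $\|r\|\le\eps^\nu$. By \eqref{eq:hull}, $y$ is a limit of convex combinations of the vectors $\Ex^\nu s_{x,u}$. Form the same combinations of the vectors $\Ex s_{x,u}$, and pass to a convergent subsequence. This yields
\[
\Delta\in\cl\con\{(\Ex^\nu-\Ex)s_{x,u}\mid\|u\|=1\}\qquad\text{with}\qquad x\in\Sigma(v+r-\Delta).
\]
By \eqref{eq:rate}, $\|r-\Delta\|=O_\Prob(\nu^{-1/2})$ uniformly in $x$. The mapping $\Sigma$ has a closed graph and $X$ is compact. So, with probability tending to one, $\Sigma^\nu$ lies in any prescribed neighborhood of $\Sigma(v)$, and it is empty if $\Sigma(v)$ is. For the nearest $\bar x_j$, \eqref{eq:diff} gives
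\[
x-\bar x_j=-M_j\Delta+o_\Prob(\nu^{-1/2})
\]
uniformly in $x\in\Sigma^\nu$. In particular, $\|x-\bar x_j\|=O_\Prob(\nu^{-1/2})$. Thus \eqref{eq:equi} applies and gives $M_j\Delta=(\Ex^\nu-\Ex)\psi_j+o_\Prob(\nu^{-1/2})$. This proves \eqref{eq:expansion}. The last assertion follows from the classical CLT. \qed

\section{Establishing Assumption~\ref{as:D}}\label{sec:verify}

\subsection{Subdifferentials and conservative fields}

A \emph{conservative field} for a locally Lipschitz function $h$ is a locally bounded mapping $F$, with nonempty values and a closed graph, that obeys the chain rule: along every absolutely continuous curve $\gamma$, for almost every $t$, one has $(h\circ\gamma)'(t)=\langle w,\gamma'(t)\rangle$ for all $w\in F(\gamma(t))$. Bolte and Pauwels \cite{BP} introduced these fields to model backpropagation.

\begin{proposition}\label{prop:verify}
Let $X$ be nonempty, compact, and definable. Let $f:\Xi\times\R^d\to\R$ be definable, with each $f(\xi,\cdot)$ locally Lipschitz near $X$. Assumption~\ref{as:D} holds for each of the following:
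\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $D=\overline\partial_xf$;
\item a definable $D$ such that each $D(\xi,\cdot)$ is a conservative field for $f(\xi,\cdot)$;
\item the sum of such a field and a definable single-valued map that is continuous in $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Definability and condition (i) are standard. In cases (a) and (b), each $\xi$ admits a definable $C^1$ stratification on whose strata the tangential projection of $D(\xi,x)$ is a single vector, the gradient of the restricted function. This is the projection formula of \cite{BDLS} in case (a), and \cite[Theorem~4]{BP} in case (b). Intersecting the strata with $X$ and decomposing into cells gives (ii). Adding a single-valued map leaves $D(\xi,x)-D(\xi,x)$ unchanged.
\end{proof}

Case (c) extends the main theorems to definable stochastic variational inequalities, without monotonicity.

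\subsection{Why the conditions are needed}

The Lipschitzian SLLN of \cite{TR} needs only that each slice $f(\xi,\cdot)$ be semialgebraic. That is not enough for generic finiteness.

\begin{example}[slicewise definability]
Take the triangular waves used in \cite[Section~3.3.4]{TR}: on $[0,1]$, let $f(k,\cdot)$ be the piecewise affine function with $f(k,0)=0$ and slope $r_k(x)=(-1)^{\lfloor2^kx\rfloor}$. Give $k\ge1$ the probability $p_k=\frac13(\frac34)^k$. At every nondyadic $x$, the function $Ef$ is strictly differentiable with derivative $\sum_kp_kr_k(x)$.

Since $(3/4)^2\ge1/2$, the sums $\sum\pm p_k$ over even $k$ fill an interval, and so do those over odd $k$. Every $v\in(-1,1)$ therefore equals $\sum_k\pm p_k$ for uncountably many sign sequences. All but countably many of them correspond to nondyadic points. So every tilt in $(-1,1)$ has uncountably many stationary points.
\end{example}

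\begin{example}[tangential jumps]
Let $X=[-1,1]^2$, let $P$ be uniform on $\{1,2\}$, and let $D(i,x)=\partial|\cdot|(x_1)\,e_i$, where $e_1,e_2$ is the standard basis. Both slices have two-dimensional semialgebraic graphs, but the second violates condition (ii). Here $\Gamma(0,x_2)=[-\frac12,\frac12]^2$, so $\Sigma(v)$ contains a segment for every $v$ in this square.
\end{example}

\section{Applications}\label{sec:appl}

\subsection{Stationary points of the SAA problem}

Call $x\in X$ \emph{stationary} for \eqref{eq:pop} if $v\in\partial Ef(x)+\Nc_X(x)$, and likewise for \eqref{eq:saa}. The next result also holds with $\overline\partial$ in place of $\partial$ throughout.

\begin{corollary}[generic asymptotics]\label{cor:saa}
Let $f:\R^s\times\R^d\to\R$ be definable, and let $X$ be nonempty, compact, and definable. Suppose that, for almost every $\xi$, the function $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz on an open set $Y\supset X$, where $\Ex L<\infty$. Suppose also that $\Ex|f(\bm\xi,x_0)|<\infty$ for some $x_0\in X$. For almost every $v$, the following hold.
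\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The stationary set $S^*$ of \eqref{eq:pop} is nonempty and finite, and for some $\kappa<\infty$,
\[
\dist(x,S^*)\le\kappa\dist\bigl(v,\partial Ef(x)+\Nc_X(x)\bigr)\qquad\forall x\in X.
\]
\item Every stationary point of \eqref{eq:saa} lies within $\kappa\delta^\nu$ of $S^*$, where $\delta^\nu$ is the Lipschitz modulus of $E^\nu f-Ef$ on $Y$. Almost surely, every local minimizer of \eqref{eq:pop} is a limit of local minimizers of \eqref{eq:saa}.
\item If $\Ex[L^2]<\infty$, the stationary points of \eqref{eq:saa} satisfy \eqref{eq:expansion} with $\bar x_j$ ranging over $S^*$. Every sequence of them that converges in probability to $\bar x_j$ is asymptotically normal.
\end{enumerate}
Moreover, let $n^\nu(v)$ be the number of stationary points of \eqref{eq:saa}. Then, almost surely,
\begin{equation}\label{eq:count}
\int_{R\ball}n^\nu(v)\,\dd v\le C(1+R+\Ex^\nu L)^d\qquad\forall\nu\ge1,\ R>0,
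\end{equation}
where $C$ depends on neither $P$ nor $\nu$.
\end{corollary}

\begin{proof}
Let $\Xi$ be the definable set of $\xi$ for which $f(\xi,\cdot)$ is Lipschitz near $X$. It has probability one. Take $D=\overline\partial_xf$, and let $v$ be regular. By \cite[Theorem~2.7.2]{Clarke}, $\partial Ef\subset\overline\partial Ef\subset\Gamma$, and likewise for the sample average. Thus $S^*\subset\Sigma(v)$ is finite, and it contains the global minimizers.

If the error bound failed, there would be $x_l\in X$ and $w_l\in\partial Ef(x_l)+\Nc_X(x_l)$ with $\dist(x_l,S^*)>l\|w_l-v\|$. Then $w_l\to v$. Along a subsequence, $x_l$ converges to a point of $S^*$, since the graphs involved are closed. This contradicts \eqref{eq:diff} and proves (a).

By \cite[Section~5.2]{TR}, $\partial E^\nu f(x)\subset\partial Ef(x)+\delta^\nu\ball$, which gives the first claim in (b). A local minimizer of \eqref{eq:pop} is strict, because nearby points with the same value would also be stationary. Since $E^\nu f\to Ef$ uniformly on $X$, almost surely, minimizers of \eqref{eq:saa} over a small closed ball around it converge to it. They are eventually local minimizers.

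Part (c) follows from Theorem~\ref{thm:clt}. Only centers in $S^*$ occur, by (b) and the Lipschitzian SLLN $\delta^\nu\to0$ of \cite{TR}. Finally, \eqref{eq:count} is Theorem~\ref{thm:generic}(a) for the empirical law.
\end{proof}

We compare these results with earlier work.

\begin{itemize}
\item For a semialgebraic function, the subdifferential graph has dimension $d$ \cite{DL}, and generic tilts give finitely many well-behaved stationary points \cite{DIL}. For a weakly convex function, the graph is a Lipschitz manifold \cite{Roc85}, and \eqref{eq:diff} follows from Rademacher's theorem and the area formula. Theorem~\ref{thm:graph} covers expectations that are neither definable nor weakly convex.

\item Fu, Pokorn\'y, and Rataj \cite{FPR} showed that the Clarke subdifferential graph of a difference of convex functions has locally finite $d$-dimensional Minkowski content. Generic finiteness therefore already follows from their work whenever $Ef$ is known to be such a difference. A bound on Minkowski content alone does not give an error bound or a derivative. For these we need both the multiscale estimate \eqref{eq:lower} and rectifiability.

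\item The passage from \eqref{eq:diff} to a CLT is a delta-method argument in the tradition of \cite{Pollard,KR}. What is new is that its differentiability hypothesis is automatic. By comparison, \cite{DDJ} assumes an active manifold with a second-order condition. The recent expansions in \cite{CFTZ} concern convex costs with a conditional density and a positive definite population Hessian. Definability is used in \cite{NWG} to obtain SAA rates from uniform convergence of function values.

\item For smooth losses, nondegenerate population and empirical stationary points correspond one to one \cite{MBM}. Nonsmooth empirical risks can have additional local minimizers \cite{WDJ}, and we claim no such correspondence. Instead, \eqref{eq:count} bounds the average number of empirical stationary points, and \eqref{eq:expansion} shows that those near the same population point agree to first order.
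\end{itemize}

\subsection{Convergence of stochastic subgradient methods}

Convergence proofs for stochastic subgradient methods require the critical values of the objective to have empty interior \cite{DDKL}. For expectations, Bolte, Le, and Pauwels \cite{BLP} verify this condition through definability assumptions on the distribution. At almost every tilt, no such assumption is needed.

\begin{corollary}[convergence of iterates]\label{cor:sgd}
Let $f$ and $D$ be definable on $\R^s\times\R^d$, with each $D(\xi,\cdot)$ a conservative field for $f(\xi,\cdot)$. Suppose that $\Ex|f(\bm\xi,0)|<\infty$ and that $\sup\{\|w\|\mid w\in D(\bm\xi,r\ball)\}$ is square-integrable for each $r>0$. Let $g$ be a Borel selection of $D$, and let $\alpha_l>0$ satisfy $\sum_l\alpha_l=\infty$ and $\sum_l\alpha_l^2<\infty$. Then, for almost every $v$ and every starting point, the iterates
\[
\bm x^{l+1}=\bm x^l-\alpha_l\bigl(g(\bm\xi^l,\bm x^l)-v\bigr)
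\]
converge, almost surely on the event that they are bounded, to a point $\bm x$ with $v\in\Gamma(\bm x)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:generic} to balls of integer radius. For almost every $v$, the set $\{x\mid v\in\Gamma(x)\}$ is locally finite, so $Ef-\langle v,\cdot\rangle$ takes countably many values on it. By the interchange theorem of \cite{BLP}, $\Gamma$ is a conservative field for $Ef$. Hence $Ef-\langle v,\cdot\rangle$ has derivative $-\|\dot x\|^2$ almost everywhere along solutions of $\dot x\in v-\Gamma(x)$.

The conditional mean of $g(\bm\xi^l,\bm x^l)$ lies in $\Gamma(\bm x^l)$. On the event of bounded iterates, the weighted sum of the noise terms converges, by the martingale convergence theorem. These are the hypotheses of \cite[Theorem~3.2]{DDKL}, which shows that every cluster point satisfies $v\in\Gamma(x)$. The increments tend to zero, so the set of cluster points is connected. It is also finite, and hence a single point.
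\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The Lipschitzian SLLN of \cite{TR} shows that sample and population subdifferentials are close. The present results describe the object being approximated. Although an expectation of definable functions need not be definable, its subdifferential graph keeps the dimension, the size bound, and the generic tangent planes of a definable one. This suffices to count stationary points, to locate them at the canonical rate, and to find their limit distributions.

The results have limits. They say nothing about a prescribed tilt such as $v=0$, and Example~\ref{ex:quantile} shows that they cannot. The constant $C$ is not explicit, while $\kappa$ and the exceptional set of tilts depend on $P$. We also leave open whether the error bound extends to Goldstein subdifferentials, and whether almost every tilt satisfies a Kurdyka--\L ojasiewicz inequality with exponent $1/2$.

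\end{document}
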